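# Functional Coefficient Partially Linear Autoregression at the Uncontaminated Rate When Most Responses Are Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a functional coefficient partially linear autoregression driven by an observed i.i.d. input. All but a proportion $q>0$ of the responses may be replaced by outliers, whose times and values are arbitrary but do not depend on the realized series. If the intercept function is not constant, a minimum distance estimate attains the $L_2$ rate $n^{-\beta/(2\beta+1)}$, which is minimax for uncontaminated data. We assume a stable model of smoothness $\beta\ge2$, coefficient functions that are constant outside an interval, and errors that are normal with unknown variance or belong to a similar analytic family. For $q\le1/2$ we add a generic condition on impulse responses. Both parts of the model matter: the rate can be no better than logarithmic if the intercept function is constant, or if general interactions between lags are allowed and every second response is replaced.

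## 1. Introduction

The subject of this paper is the functional coefficient partially linear regression (FCPLR) model of Wong et al. [1] in its autoregressive form,

$$Y_t=a_0(X_t)+\sum_{j=1}^p a_j(Y_{t-d})\,Y_{t-j}+\varepsilon_t,\qquad 1\le d\le p.\tag{1.1}$$

Here $X_t$ is an observed input, $a_0$ is the intercept function and $a_1,\dots,a_p$ are the coefficient functions. A constant $a_0$ gives the functional coefficient autoregression of Chen and Tsay [2].

Feng, Zuo and Liu [3] sought an FCPLR estimate that outliers cannot spoil. They proposed integrated local least absolute deviation fits, tested them by planting four outliers in a simulated sample, and applied them to a model of the form (1.1). Their theory concerns independent, uncontaminated observations. In (1.1), however, a wrong response returns $p$ times as a regressor and once as the smoothing variable. We ask how many outliers this model can tolerate.

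We observe $(X_t,W_t)$, $1\le t\le n$, where

$$W_t=Y_t\quad(t\in\mathcal C),\qquad W_t=o_t\quad(t\notin\mathcal C),\qquad |\mathcal C|\ge qn.\tag{1.2}$$

The set $\mathcal C$ and the numbers $o_t$ are unknown and nonrandom. By conditioning, this covers every mechanism that is independent of the inputs and errors and leaves at least $qn$ responses intact. Such outliers are called *oblivious*. They may form patches of any length, imitate another model, or leave no two genuine responses adjacent.

Replacement outliers were formalized by Martin and Yohai [4]. Robust estimates for autoregressions, such as those in [5, 6], are designed to limit the asymptotic bias rather than remove it. For i.i.d. samples under Huber contamination, such a bias is unavoidable [7]. Bhatia et al. [8] obtained consistency for linear Gaussian autoregressions with $O(n/(p\log n))$ oblivious additive outliers. Recent work on robust identification from one trajectory [9, 10] treats finite-dimensional parameters. Lacour and Vandekerkhove [11] handle a fixed proportion of replacements when the law of the clean process is known. We know of no published estimate that is consistent for (1.1) under (1.2) with fixed $q<1$.

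Under the assumptions of Section 2, we show that every fixed $q>0$ permits the same $L_2$ rate as $q=1$. The input separates genuine responses from forged ones. Because each coefficient function depends on a single lag, genuine *pairs* of responses suffice, and every set of positive density contains many pairs at a common distance. Two lower bounds show that neither feature can be dropped.

Some ingredients have precedents. Inputs are classical instruments in linear system identification [12]. Hu and Schennach [13] use instruments and completeness to identify nonclassical errors-in-variables models. An and Hu [14] observed that a positive probability of correct reporting can make a measurement error problem well posed. Our inversion inequality follows the compactness–uniqueness pattern familiar from inverse problems.

Section 2 constructs the estimate, Section 3 states the results, and Section 4 contains the proofs.

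## 2. Minimum Distance Estimate

Let $S_t=(Y_t,\dots,Y_{t-p+1})$. For $s=(s^1,\dots,s^p)$ put $|s|=\max_j|s^j|$ and

$$m(s)=\sum_{j=1}^p a_j(s^d)s^j,\qquad m_j=\partial m/\partial s^j,\qquad M(x,s)=a_0(x)+m(s).$$

The numbers $p$, $d$, $\beta\ge2$, $A>0$, $B>1$, $\rho\in(0,1)$ and $q\in(0,1)$ are known. Set

$$I=[-A-1,A+1],\qquad r=\lfloor1/q\rfloor,\qquad \mathcal L=\{d,2d,\dots,rd\}.$$

Throughout, $(Y_t)$ is the stationary solution of (1.1).

*Assumptions*

1. The $X_t$ are i.i.d. on $[0,1]$. Their distribution function $F$ is fixed and unknown, with a density between $1/B$ and $B$.
2. The $\varepsilon_t$ are i.i.d., independent of the inputs, with density $g_v=g*N(0,v)$ for an unknown $v\in[0,B]$. The density $g$ is known and positive, and its characteristic function has no real zero. It extends holomorphically to a strip around the real axis, on which $|g(z)|\le Ce^{-c|z|}$.
3. The Hölder norms of order $\beta$ of $a_0$ on $[0,1]$ and of $a_1,\dots,a_p$ on $\mathbb R$ are at most $B$. For $j\ge1$, $a_j$ is constant on $(-\infty,-A]$ and on $[A,\infty)$. Moreover $\sup_u\sum_{j\ge1}|a_j(u)|\le\rho$.
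4. The function $a_0$ is not constant.
5. For a real sequence $(y_t)$ define the impulse response by $\psi_t=0$ for $t<d$, $\psi_d=1$, and $\psi_t=\sum_jm_j(y_{t-1},\dots,y_{t-p})\psi_{t-j}$ for $t>d$. For each $\ell\in\mathcal L$ and $u\in I$, some sequence with $y_0=u$ has $\psi_\ell\ne0$.

A normal $g$ gives normal errors with unknown variance. The logistic density also satisfies Assumption (2).

Let $\Theta$ be the set of all $\theta=(a_0,\dots,a_p,v)$ allowed by Assumptions (2) and (3). It is convex and compact in the supremum norm. A prime marks a second parameter value, except on $g_v$, where it denotes a derivative. With $\bar a_0=\int_0^1a_0$, define

$$\alpha_0=a_0-\bar a_0,\qquad \alpha_d(u)=\bar a_0+ua_d(u),\qquad \alpha_j=a_j\quad(j\ne0,d).$$

Put $z_d(s)=1$ and $z_j(s)=s^j$ for $j\ne d$. Then $M(x,s)=\alpha_0(x)+\sum_{j\ge1}\alpha_j(s^d)z_j(s)$. Our loss is

$$\Delta(\theta,\theta')=\|\alpha_0-\alpha_0'\|+\sum_{j=1}^p\|\alpha_j-\alpha_j'\|+|v-v'|,\tag{2.1}$$

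where $\|\cdot\|$ is the $L_2$ norm on $[0,1]$ or on $I$. By orthogonality, $\Delta$ is equivalent to $\|M-M'\|_{L_2([0,1]\times I^p)}+|v-v'|$.

### 2.1. Moments That Survive the Outliers

Enumerate the nonzero rationals as $\omega_1,\omega_2,\dots$. A *feature of order $N$* is a triple $(\phi,\chi,\omega)$, where $\phi$ and $\chi$ are monomials of degree at most $N$ in one and in $N$ variables, and $\omega\in\{\omega_1,\dots,\omega_N\}$. Let $R_t(y)$ be the vector, indexed by these features, with entries

$$\{\phi(X_t)-\phi(X_{t+1})\}\,\chi(X_{t-1},\dots,X_{t-N})\,e^{i\omega y}.$$

Define the model moments by

$$T_\theta=E_\theta R_t(Y_t),\qquad G_{\ell,\theta}(u)\,du=E_\theta[R_t(Y_t);\,Y_{t-\ell}\in du].$$

Let $K$ be a bounded kernel on $[-1,1]$ with integral one whose moments of orders $1,\dots,\lceil\beta\rceil-1$ vanish, and let $K_h=K(\cdot/h)/h$. Summing over $N+rd<t<n$, put

$$\hat T=\frac1n\sum_tR_t(W_t),\qquad \hat G_\ell(u)=\frac1n\sum_tR_t(W_t)K_h(u-W_{t-\ell}).$$

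If $t\notin\mathcal C$, both summands have mean zero, because $\phi(X_t)-\phi(X_{t+1})$ is independent of the other factors. Therefore

$$E\hat T=q_0T_\theta,\qquad E\hat G_\ell=q_\ell\,K_h*G_{\ell,\theta}+\nu_\ell\,T_\theta.\tag{2.2}$$

Here $nq_0$ counts the indices with $t\in\mathcal C$, $nq_\ell$ counts those with $t,t-\ell\in\mathcal C$, and

$$\nu_\ell(u)=\frac1n\sum_{t\in\mathcal C,\ t-\ell\notin\mathcal C}K_h(u-o_{t-\ell}).$$

The values of the outliers thus enter in the single direction $T_\theta$. We remove this direction with the product $x\wedge y=xy^\top-yx^\top$. Vectors and matrices indexed by features carry the Euclidean norm.

For the intercept, fix $0<\omega_0\le1/(2B)$ such that $\omega_0E|m(S_0)+\varepsilon_1|\le1/2$ for all $\theta\in\Theta$ and all input laws. Lemma 4.1 shows that this is possible. Then

$$H(x):=\frac1n\sum_{t=1}^nE[e^{i\omega_0W_t}\mid X_t=x]=\kappa+be^{i\omega_0a_0(x)},\qquad|\kappa|\le1,\quad q/2\le|b|\le1.\tag{2.3}$$

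Let $\hat H$ be the least squares fit of $e^{i\omega_0W_t}$ on $X_t$ by polynomials of degree $\lceil\beta\rceil-1$ on $\lceil1/h\rceil$ equal subintervals. Set $\hat H=0$ if the empirical Gram matrix of an $L_2[0,1]$-orthonormal basis has an eigenvalue below $1/(2B)$.

### 2.2. The Estimate and Its Bandwidth

Take $h=n^{-1/(2\beta+1)}$. Let $\tilde T_\theta$ and $\tilde G_{\ell,\theta}$ be the model moments computed with the empirical distribution function $\hat F$ of the inputs in place of $F$. The estimate $\hat\theta$ is the first component of a measurable minimizer, to within $1/n$, of

$$\|\hat H-\kappa'-b'e^{i\omega_0a_0'}\|+|\hat T-q_0'\tilde T_{\theta'}|+\sum_{\ell\in\mathcal L}\|(\hat G_\ell-q_\ell'\tilde G_{\ell,\theta'})\wedge\hat T\|\tag{2.4}$$

over $\theta'\in\Theta$, $q_0',q_\ell'\in[0,1]$, and complex $\kappa',b'$ of modulus at most one.

## 3. Asymptotic Theory

Assumptions (1)–(3) are in force, except in Theorem 3.5. The central fact is that the moments determine the parameter in a Lipschitz manner.

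**Theorem 3.1.** *Let $\Theta_0\subset\Theta$ be a compact set whose elements satisfy Assumptions (4) and (5), and let $q_*>0$. There are $N_0$ and $C$ such that, for $N\ge N_0$,*

$$\Delta(\theta,\theta')\le C\Big\{\|\alpha_0-\alpha_0'\|+|q_0T_\theta-q_0'T_{\theta'}|+\|(q_\ell G_{\ell,\theta}-q_\ell'G_{\ell,\theta'})\wedge T_\theta\|\Big\}\tag{3.1}$$

*for all $\theta\in\Theta_0$, $\theta'\in\Theta$, $\ell\in\mathcal L$, $q_0,q_\ell\in[q_*,1]$ and $q_0',q_\ell'\in[0,1]$.*

*Remark 3.2.* If $q>1/2$, then $\mathcal L=\{d\}$ and Assumption (5) holds automatically. In general, taking $y_t>A$ for $t\ge1$ makes $\psi_\ell$ the coefficient of $z^{\ell-d}$ in $(1-\sum_ja_j(A)z^j)^{-1}$. Hence Assumption (5) holds whenever $(a_1(A),\dots,a_p(A))$ avoids a proper algebraic set.

We can now state the main result.

**Theorem 3.3.** *Let $\Theta_0$ be as in Theorem 3.1. For every sufficiently large fixed $N$ there is $C$ such that, for all large $n$,*

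$$\sup_{\theta\in\Theta_0}\ \sup_{|\mathcal C|\ge qn}\ \sup_{(o_t)}\ E\,\Delta(\hat\theta,\theta)^2\le Cn^{-2\beta/(2\beta+1)}.\tag{3.2}$$

Let $\mathcal R_n(\Theta_0)$ be the infimum of the left side of (3.2) over all estimates. The next theorem shows that the rate is optimal and that Assumption (4) is necessary.

**Theorem 3.4.** *Let $\theta^0\in\Theta$ satisfy Assumption (5), and let the inequalities in Assumption (3) be strict at $\theta^0$. Let $\Theta_0$ be a sufficiently small closed neighborhood of $\theta^0$ in $\Theta$.*

*(a) If $a_0^0$ is not constant, then $\mathcal R_n(\Theta_0)\asymp n^{-2\beta/(2\beta+1)}$. The lower bound holds even without outliers.*

*(b) If $a_0^0$ is constant, then $\mathcal R_n(\Theta_0)\ge c/\log n$ for large $n$, however close $q<1$ is to one. This holds even if $a_0$ and $v$ are known.*

The functional coefficient form is needed as well.

**Theorem 3.5.** *Suppose that Assumption (1) holds, the errors are standard normal, $a_0$ is bounded, $0<a<1$ and $\lambda=2\log n$. Consider the two stationary models*

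$$Y_t=a_0(X_t)+aY_{t-1}\pm\lambda^{-\beta}\cos(\lambda Y_{t-1})\cos(\lambda Y_{t-2})+\varepsilon_t.$$

*If the responses at odd times are replaced by zero, the total variation distance between the two laws of the data tends to zero.*

The two perturbations have bounded Hölder norms of order $\beta$, and their $L_2(I^2)$ distance is of order $(\log n)^{-\beta}$. So a general bivariate autoregression function admits no polynomial rate under this contamination, even near a linear model that satisfies Assumptions (4) and (5).

*Remark 3.6.* The constants $N_0$ and $C$ come from compactness and are not explicit. We make no claim about the cost of minimizing (2.4) and report no numerical study. The results do not cover contaminated or serially dependent inputs, a completely unknown error law, or outliers that depend on the realized series, which include additive outliers.

## 4. Proofs of the Main Results

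Given a state $s_0$ and *controls* $e=(e_1,\dots,e_L)$, define a *path* by

$$y_k=e_k+m(s_{k-1}),\qquad s_k=(y_k,\dots,y_{k-p+1}).$$

The map $e\mapsto y$ is a triangular bijection with Jacobian one. Model (1.1) uses the controls $a_0(X_k)+\varepsilon_k$. We write $\partial_k=\partial/\partial e_k$. Since $|m(s)|\le\rho|s|$, induction gives

$$|s_k|\le\rho^{\lfloor k/p\rfloor}|s_0|+\sum_{l=1}^k\rho^{\lfloor(k-l)/p\rfloor}|e_l|.\tag{4.1}$$

In particular, a long run of zero controls drives every initial state to zero.

By Cauchy's estimates, each derivative of $g_v$ is bounded by $Ce^{-c|x|}$, uniformly in $v$. Also $\partial g_v/\partial v=g_v''/2$. On functions that are affine on $(-\infty,-A]$ and on $[A,\infty)$, the norms of $L_2(I)$ and $L_2(e^{-c|u|}du)$ are equivalent. Hence

$$\iint|M-M'|^2e^{-c|s|}\,ds\,dx\le C\Delta(\theta,\theta')^2.\tag{4.2}$$

**Lemma 4.1.** *The following statements hold uniformly on $\Theta$.*

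*(a) For any input law on $[0,1]$, the chain $S_t$ has a unique stationary law $\Pi_\theta$, with density $\pi_\theta(s)\le Ce^{-c|s|}$. The process $(X_t,Y_t)$ is absolutely regular with geometrically decaying coefficients.*

*(b) We have $\int(1+|s|)|\pi_\theta-\pi_{\theta'}|\,ds\le C\Delta(\theta,\theta')$. If instead $\theta$ is kept and $F$ is replaced by another law $F'$ on $[0,1]$, the bound is $C\|F-F'\|_\infty$.*

*(c) If $v=v'$, the two laws of $(X_t,Y_t)_{1\le t\le k}$ are within $C\sqrt k\,\Delta(\theta,\theta')$ in total variation.*

*Proof.* By (4.1), $E(|S_p|\mid S_0=s)\le\rho|s|+C$. The $p$-step transition density is bounded below on compact sets, uniformly in $\theta$ and the input law. Harris's theorem (see the Appendix) gives uniqueness and geometric convergence in total variation weighted by $1+|s|$. Absolute regularity follows.

By (4.1), $\Pi_\theta$ has a uniformly bounded exponential moment. Since $\max_k|y_k|\le|s_0|+\sum_k|e_k|$, we have for $0<c_1\le c$

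$$\prod_ke^{-c|e_k|}\le\exp\big(c_1|s_0|-c_1\max_k|y_k|\big).$$

Integrating against $\Pi_\theta$, with $L=p$ and $c_1$ small, proves the density bound.

The same inequality gives a domination principle. Consider a product of $\pi_\theta(s_0)$, a polynomial in the path, and $L$ factors $g_v^{(i_k)}(y_k-M(x_k,s_{k-1}))$, possibly with different parameters in different factors. It is bounded by

$$C\exp\{-c(|s_0|+\max_k|y_k|)\}.\tag{4.3}$$

Without $\pi_\theta$, the bound holds locally uniformly in $s_0$. This justifies the limits and differentiations under the integral sign for fixed $L$ below.

For (b), let $P,P'$ be the two transition kernels. Then

$$\Pi'-\Pi=\sum_{k\ge0}\Pi(P'-P)P'^k,$$

so by Harris's theorem it suffices to bound the weighted norm of $\Pi(P'-P)$. Differentiating along the segment from $\theta$ to $\theta'$ and using (4.2) and (4.3) gives $C\Delta$. For a change of input law, integration by parts in $x$ gives $C\|F-F'\|_\infty$.

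For (c), let $b(x)$ be the supremum of $|g_v'|+|g_v''|$ on $[x-1,x+1]$. Taylor's formula at $x-g_v'(x)/b(x)$ and positivity give $g_v'(x)^2\le2b(x)g_v(x)$. Thus $g_v$ has finite Fisher information. Along the segment from $\theta$ to $\theta'$, the upper derivative of the path law in $L_1$ is at most

$$C\Delta+E\Big|\sum_{t=1}^k(M'-M)(X_t,S_{t-1})\,\frac{g_v'}{g_v}(\varepsilon_t)\Big|.$$

The summands are martingale differences with second moments at most $C\Delta^2$, by (4.2). Integration along the segment proves (c). □

Fix a feature, and take $L$ such that $\chi$ involves only its first $L-1$ variables. Put $w(x)=\{\phi(x_L)-E\phi(X_1)\}\chi(x_{L-1},x_{L-2},\dots)$. The corresponding entry of $T_\theta$ is

$$\int w(x)e^{i\omega y_L}\prod_{k=1}^Lg_v\big(y_k-M(x_k,s_{k-1})\big)\,\pi_\theta(s_0)\,ds_0\,dy\,F^L(dx).\tag{4.4}$$

For $L>\ell$, the entry of $G_{\ell,\theta}(u)$ is the same integral with $y_{L-\ell}$ fixed at $u$. Exactly one factor evaluates the coefficient functions at $u$, namely the one with index

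$$k_*=L-\ell+d.$$

Define $D_j(u)$, $1\le j\le p$, by replacing $g_v$ in that factor by $-z_j(s_{k_*-1})g_v'$. By stationarity, $D_j$ does not depend on $L$. All these quantities are continuous in $(\theta,u)$.

**Lemma 4.2.** *For fixed $N$, the Hölder norm of order $\beta$ of $G_{\ell,\theta}$ on $[-A-2,A+2]$ is bounded uniformly on $\Theta$. Moreover, uniformly on $\Theta$,*

$$|\tilde T_\theta-T_\theta|+\sup_I|\tilde G_{\ell,\theta}-G_{\ell,\theta}|\le C\|\hat F-F\|_\infty.$$

*Proof.* In factor $k_*$, replace $(a_j(u))_j$ by a free vector $(b_j)$ with $\sum_j|b_j|\le1$. The bound (4.3) remains valid, and the arguments of the other factors are affine in $u$ with bounded slopes. The integral is therefore smooth in $(u,b)$, with uniformly bounded derivatives of each order. Substituting $b_j=a_j(u)$ proves the first claim. The second follows from Lemma 4.1(b) and integration by parts in each $x_k$. □

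For a tempered distribution $\sigma$ on $\mathbb R^L$, write

$$[\sigma]=\int w(x)\Big\langle\sigma(e),\prod_kg_v(e_k-a_0(x_k))\Big\rangle F^L(dx).$$

Changing variables from $y$ to $e$ shows that (4.4) equals $[\Phi_\theta]$, where

$$\Phi_\theta(e)=\int e^{i\omega y_L}\pi_\theta(s_0)\,ds_0.$$

**Lemma 4.3.** *Let $a_0$ be nonconstant, $\omega\ne0$, and $\sigma(e)=\sigma_1(e_1,\dots,e_{L-1})e^{i\omega e_L}$. If $[\sigma]=0$ for all monomials $\phi$ and all monomials $\chi$ in $L-1$ variables, then $\sigma=0$.*

*Proof.* The function $J(\mu)=\langle\sigma,\prod_kg_v(e_k-\mu_k)\rangle$ is real analytic and has the form $J_1(\mu_1,\dots,\mu_{L-1})e^{i\omega\mu_L}$. Since $e^{i\omega a_0}$ is continuous and nonconstant, it is correlated with some monomial $\phi$. By density of polynomials, $J_1$ vanishes on $a_0([0,1])^{L-1}$, which has interior points. Hence $J\equiv0$. The Fourier transform of $g_v$ is smooth and has no zero, so $\sigma=0$. □

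**Lemma 4.4.** *Let $\theta$ satisfy Assumptions (4) and (5), and let $\ell\in\mathcal L$. For some $N$, the vectors $T_\theta,G_{\ell,\theta}(u),D_1(u),\dots,D_p(u)$ are linearly independent for every $u\in I$.*

*Proof.* By continuity and compactness of $I$, it suffices to fix $u$ and prove independence when all features are used. Suppose that $cT_\theta+c_0G_{\ell,\theta}(u)+\sum_jc_jD_j(u)=0$. After integration by parts in $e_{k_*}$, this says that $[\sigma]=0$, where $\sigma$ is the $\Pi_\theta$-average of the measures

$$e^{i\omega y_L}\Big\{c+\delta_u(y_{L-\ell})\Big(c_0+i\omega\,\partial_{k_*}y_L\sum_jc_jz_j(s_{k_*-1})\Big)\Big\}\,de.\tag{4.5}$$

Lemma 4.3 gives $\sigma=0$.

Take $L=L_0+p+\ell$, and integrate (4.5) against a smooth, compactly supported function of the last $p+\ell$ controls. The result is $\Xi(s_{L_0})$, where $\Xi$ is continuous, grows at most polynomially and does not depend on $L_0$. Thus

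$$\int\Xi(s_{L_0})\,\pi_\theta(s_0)\,ds_0=0$$

for every choice of the first $L_0$ controls. Set them to zero and let $L_0\to\infty$. By (4.1), $\Xi(0)=0$.

Hence the measure (4.5) vanishes for paths of length $L=p+\ell$ started at zero. Its absolutely continuous part gives $c=0$. Two values of $\omega$ give $c_0=0$ and $\partial_{k_*}y_L\sum_jc_jz_j=0$ on $\{y_p=u\}$. After a shift of indices, $\partial_{k_*}y_L$ is the $\psi_\ell$ of Assumption (5), so it is nonzero on a nonempty open subset of this hyperplane. There the $z_j$ are the constant one and distinct free coordinates. So all $c_j$ vanish. □

*Proof of Theorem 3.1.* The expression in braces in (3.1) increases with $N$. Suppose that the theorem fails. Then for every $N$ there are $\theta_N,\theta_N'$, a gap $\ell$ and proportions for which this expression is at most $\delta_N/N$, where

$$\delta_N=\Delta(\theta_N,\theta_N')+|q_{0,N}-q_{0,N}'|+|q_{\ell,N}-q_{\ell,N}'|>0.$$

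Along a subsequence, $\ell$ is constant and all parameters converge, to $\theta\in\Theta_0$, $\theta'\in\Theta$, $q_0,q_0',q_\ell,q_\ell'$.

*Step 1: the limits coincide.* We have $a_0'=a_0+c_*$ for a constant $c_*$, and $q_0T_\theta=q_0'T_{\theta'}$ for all features. Put $\underline v=\min(v,v')$, and let $Z$ be standard normal in $\mathbb R^L$. Lemma 4.3, applied with $g_{\underline v}$, gives

$$q_0E\Phi_\theta\big(e+\sqrt{v-\underline v}\,Z\big)=q_0'E\Phi_{\theta'}\big(e+c_*\mathbf 1+\sqrt{v'-\underline v}\,Z\big).\tag{4.6}$$

By continuity this holds for all $L$, all $e$ and all real $\omega$. Taking $\omega=0$ gives $q_0=q_0'$.

Choose $e=0$ if $v\le v'$, and $e=-c_*\mathbf 1$ otherwise. As $L\to\infty$, one expectation in (4.6) tends to one, by (4.1). The other has modulus at most $\exp(-\omega^2|v-v'|/2)$, because of the last coordinate of $Z$. Hence $v=v'$.

Let $(y_k)$ be the $\theta$-path with controls $e$, and $(y_k')$ the $\theta'$-path with controls $e+c_*\mathbf 1$, each started from its stationary law. By (4.6), $y_k$ and $y_k'$ have the same law for each $k\ge1$. Use $L_0$ zero controls followed by $p+1$ fixed ones, and let $L_0\to\infty$. Each $y_{L_0+k}$, $1\le k\le p+1$, tends to a constant, so $y_{L_0+k}'$ tends in probability to the same constant.

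Comparing the two recursions at the last step gives $m(s^*)=c_*+m'(s^*)$, where $s^*=\lim s_{L_0+p}$. Every $s^*\in\mathbb R^p$ can be reached. Taking $s^*=0$ gives $c_*=0$, and then $\theta=\theta'$. Finally, Lemma 4.4 gives $q_\ell=q_\ell'$.

*Step 2: the normalized differences converge strongly.* Divide the differences (primed minus unprimed) of $\alpha_j,v,q_0,q_\ell$ and $\Pi$ by $\delta_N$. Call the results $\zeta_{j,N},\dot v_N,\dot q_{0,N},\dot q_{\ell,N}$ and $\dot\Pi_N$. We have $\|\zeta_{0,N}\|\le1/N$. Along a further subsequence, the scalars converge to $\dot v,\dot q_0,\dot q_\ell$, and $\zeta_{j,N}\to\zeta_j$ weakly in $L_2(I)$. By Lemma 4.1(b), the measures $|\dot\Pi_N|$ are bounded and tight. We may therefore assume that $\dot\Pi_N$ converges weakly to a finite signed measure $\dot\Pi$ of total mass zero.

Fix the features supplied by Lemma 4.4 at $\theta$. To compare $G_{\ell,\theta_N'}$ with $G_{\ell,\theta_N}$, first change the initial law in (4.4), and then differentiate the product along the segment between the parameters. After division by $\delta_N$, factor $k$ contributes

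$$-\Big\{\zeta_{0,N}(x_k)+\sum_j\zeta_{j,N}(y_{k-d})z_j(s_{k-1})\Big\}g_v'+\tfrac12\dot v_Ng_v''.$$

The resulting terms behave as follows.

- The initial law term integrates, against $\dot\Pi_N$, uniformly bounded continuous functions of $s_0$ that converge locally uniformly. It converges boundedly for each $u$.
- The terms with $\dot v_N$ converge uniformly on $I$, and those with $\zeta_{0,N}$ tend to zero uniformly.
- For $k\ne k_*$, the term with $\zeta_{j,N}$ has the form $\int\zeta_{j,N}(z)\gamma_N(u,z)\,dz$. By (4.3), $|\gamma_N|\le Ce^{-c|z|}$, and $\gamma_N(u,\cdot)$ converges in $L_1$. Hence $e^{c|z|}\gamma_N(u,z)$ converges in $L_2(e^{-c|z|}dz)$. By weak convergence of $\zeta_{j,N}$, the term converges boundedly for each $u$.
- For $k=k_*$, the term with $\zeta_{j,N}$ is $\zeta_{j,N}(u)$ times a function that tends to $D_j(u)$ uniformly on $I$.

The limits in the first three items are continuous in $u$. Denote their sum by $\Gamma$; it is linear in $(\zeta_1,\dots,\zeta_p,\dot v,\dot\Pi)$. The last term of (3.1) is $o(\delta_N)$, so

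$$\Big(q_\ell\sum_j\zeta_{j,N}D_j+q_\ell\Gamma+\dot q_\ell G_{\ell,\theta}\Big)\wedge T_\theta\longrightarrow0\quad\text{in }L_2(I).\tag{4.7}$$

The kernel of $x\mapsto x\wedge T_\theta$ is spanned by $T_\theta$. By Lemma 4.4, the matrix with columns $D_j(u)\wedge T_\theta$ therefore has a continuous left inverse on $I$. So $\zeta_{j,N}\to\zeta_j$ *strongly*, and $\zeta_j$ is continuous. The function $\zeta(s)=\sum_j\zeta_j(s^d)z_j(s)$ is then continuous on $\mathbb R^p$, with $|\zeta(s)|\le C(1+|s|)$.

*Step 3: the limit is zero.* Expand $T$ in the same way and integrate by parts in each $e_k$. The second term of (3.1) is $o(\delta_N)$, so Lemma 4.3 applies. For all $L$, all rational $\omega\ne0$ and almost all $e$, it gives

$$\int e^{i\omega y_L}d\dot\Pi+\int e^{i\omega y_L}\Big\{\frac{\dot q_0}{q_0}+i\omega\dot y_L+\frac{\dot v}2\sum_k\big(i\omega\,\partial_k^2y_L-\omega^2(\partial_ky_L)^2\big)\Big\}d\Pi_\theta=0.\tag{4.8}$$

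Here $\dot y_l=\sum_{k\le l}\zeta(s_{k-1})\partial_ky_l$, which satisfies

$$\dot y_l=\zeta(s_{l-1})+\sum_jm_j(s_{l-1})\dot y_{l-j}.\tag{4.9}$$

The second derivatives exist for almost all $(s_0,e)$, because $\nabla m$ is locally Lipschitz.

We need bounds that are uniform in $L$. Consider controls that are smaller than a sufficiently small constant, apart from the last $p+1$, which are bounded. Then $|s_k|\le C(1+|s_0|)$ for all $k$. Note that $\sum_j|m_j(s)|\le\rho+C|s|$. By (4.1), this sum is at most $\rho_1=(1+\rho)/2$ along the path, except at $C\log(2+|s_0|)$ steps at most.

Put $\vartheta=\rho_1^{1/p}$. For $l>k$ we have $\partial_ky_l=\sum_jm_j(s_{l-1})\partial_ky_{l-j}$. Hence $\max_{k\le i\le l}\vartheta^{k-i}|\partial_ky_i|$ can increase only at the exceptional steps, each time by a factor of at most $C(1+|s_0|)$. It follows that

$$|\partial_ky_l|\le\Lambda\vartheta^{l-k},\qquad\Lambda=C\exp\{C\log^2(2+|s_0|)\}.$$

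Differentiating the recursion once more gives

$$\partial_k^2y_L=\sum_{l>k}\partial_ly_L\;\nabla^2m(s_{l-1})[\partial_ks_{l-1},\partial_ks_{l-1}],\qquad|\nabla^2m(s)|\le C(1+|s|).$$

Consequently $|\dot y_L|$, $\sum_k(\partial_ky_L)^2$ and $\sum_k|\partial_k^2y_L|$ are all at most $C\Lambda^4$. Every power of $\Lambda$ is $\Pi_\theta$-integrable.

For each $L$, choose $e$ with $\max_k|e_k|\le1/L$ at which (4.8) holds for $\omega=1,2$. Then $y_L\to0$ for every $s_0$. Dominated convergence in the real part of (4.8) gives

$$\frac{\dot q_0}{q_0}-\frac{\dot v\omega^2}2\int\sum_k(\partial_ky_L)^2d\Pi_\theta\longrightarrow0,\qquad\omega=1,2.$$

The integral is at least one, since $\partial_Ly_L=1$. Hence $\dot v=\dot q_0=0$.

What remains of (4.8) is continuous in $e$, so it holds for every $e$. Use $L_0$ zero controls followed by $p+1$ fixed ones, as in Step 1. For $1\le k\le p+1$, the variable $y_{L_0+k}$ tends to a constant. Since $\dot\Pi$ has mass zero, (4.8) gives $\int\dot y_{L_0+k}\,d\Pi_\theta\to0$.

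Now integrate (4.9) at $l=L_0+p+1$ against $\Pi_\theta$ and let $L_0\to\infty$. Dominated convergence yields $\zeta(s^*)=0$. As $s^*$ is arbitrary, all $\zeta_j$ vanish.

By Step 2, it follows that $\Delta(\theta_N,\theta_N')/\delta_N\to0$. Lemma 4.1(b) gives $\dot\Pi=0$, so $\Gamma=0$. Then (4.7) and Lemma 4.4 give $\dot q_\ell=0$. Each of the three terms defining $\delta_N$ is thus $o(\delta_N)$, a contradiction. □

*Proof of Theorem 3.3.* The sets $\mathcal C+jd$, $0\le j\le r$, have at least $qn$ elements each and lie in $\{1,\dots,n+rd\}$. The sizes of their pairwise intersections therefore sum to at least $\{(r+1)q-1\}n-rd$. Put

$$q_*=\frac{(r+1)q-1}{(r+1)^2}>0.$$

For large $n$ we have $q_0\ge q_*$, and $q_\ell\ge q_*$ for some $\ell\in\mathcal L$.

Let $\xi_t$ be Hilbert space valued functions of $(X_i,Y_i)_{|i-t|\le C}$ with $\|\xi_t\|\le b_1$. Their covariances are at most $2b_1^2$ times the corresponding coefficient of absolute regularity. By Lemma 4.1(a),

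$$E\Big\|\frac1n\sum_t(\xi_t-E\xi_t)\Big\|^2\le Cb_1^2/n.\tag{4.10}$$

Whatever the outliers are, the summands of $\hat T$ are bounded, and those of $\hat G_\ell$ have $L_2$ norm at most $Ch^{-1/2}$. Also $\|\nu_\ell\|\le Ch^{-1/2}$ and $T_\theta\wedge\hat T=T_\theta\wedge(\hat T-q_0T_\theta)$. With (2.2) and Lemma 4.2, we obtain

$$E|\hat T-q_0T_\theta|^2\le\frac Cn,\qquad E\|(\hat G_\ell-q_\ell G_{\ell,\theta})\wedge\hat T\|^2\le C\Big(h^{2\beta}+\frac1{nh}\Big).$$

For $\hat H$, let $\mathbf b$ be the orthonormal basis of piecewise Legendre polynomials, and let $H_h$ be a piecewise Taylor approximation with $\|H-H_h\|_\infty\le Ch^\beta$. The empirical Gram matrix is block diagonal with blocks of fixed size. By Hoeffding's inequality, the eigenvalue check fails with probability at most $Ch^{-1}e^{-cnh^2}$. Otherwise

$$\|\hat H-H_h\|\le2B\Big|\frac1n\sum_t\mathbf b(X_t)\{e^{i\omega_0W_t}-H_h(X_t)\}\Big|.$$

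The mean of this average has norm at most $Ch^\beta$, by Bessel's inequality, and (4.10) applies with $b_1=Ch^{-1/2}$. Altogether,

$$\mathcal E=\|\hat H-H\|+|\hat T-q_0T_\theta|+\sum_\ell\|(\hat G_\ell-q_\ell G_{\ell,\theta})\wedge\hat T\|+\|\hat F-F\|_\infty+\frac1n$$

satisfies $E\mathcal E^2\le Cn^{-2\beta/(2\beta+1)}$.

By Lemma 4.2, the criterion (2.4) is at most $C\mathcal E$ at the true values. Hence it is at most $C\mathcal E$ at the minimizer, which we denote by primes. The triangle inequality and $q_0\ge q_*$ bound the last two terms in (3.1) by $C\mathcal E$. They also give

$$\|be^{i\omega_0a_0}-(\kappa'-\kappa)-b'e^{i\omega_0a_0'}\|\le C\mathcal E.$$

Comparing squared moduli shows that $\operatorname{Re}\{\overline{(\kappa'-\kappa)}\,be^{i\omega_0a_0}\}$ is within $C\mathcal E$ of a constant in $L_2$. The functions $1,\cos\omega_0a_0,\sin\omega_0a_0$ are linearly independent, because a line meets a circle in at most two points. Their Gram matrix is therefore uniformly nonsingular on $\Theta_0$. Since $|b|\ge q/2$, we get $|\kappa'-\kappa|\le C\mathcal E$.

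Thus $e^{i\omega_0(a_0-a_0')}$ is within $C\mathcal E$ of a constant. As $|\omega_0(a_0-a_0')|\le1$, this gives $\|\alpha_0-\alpha_0'\|\le C\mathcal E$. Theorem 3.1 now yields $\Delta(\hat\theta,\theta)\le C\mathcal E$. □

*Proof of Theorem 3.4.* (a) Convergence in $\Theta$ implies uniform convergence of first derivatives, and $I$ is compact. Assumptions (4) and (5) therefore hold on a neighborhood of $\theta^0$, and Theorem 3.3 gives the upper bound.

For the lower bound, add to $a_1^0$ an arbitrary subset of order $1/h$ disjoint smooth bumps in $[A/2,A]$, each of width $h$ and height $ch^\beta$. For small $c$ these parameters lie in $\Theta_0$. Two of them that differ in one bump have $\Delta^2\asymp c^2h^{2\beta+1}=c^2/n$. By Lemma 4.1(c), their uncontaminated laws are within $1/2$ in total variation. Assouad's lemma [15, Theorem 2.12] gives a risk of order at least $1/(nh)$.

(b) We apply the two-point argument for Huber contamination [7] to blocks, as in the lower bound of Qiao and Valiant [16] for untrusted batches. Put $\eta=(1-q)/4$ and $k=\lceil C_1\log n\rceil$. Obtain $\theta^1$ from $\theta^0$ by adding a multiple of a fixed bump to $a_1^0$, so that $\Delta(\theta^0,\theta^1)=c/\sqrt k$.

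For small $c$, Lemma 4.1(c) shows that the two laws $P_0,P_1$ of $(Y_1,\dots,Y_k)$ are within $\eta$ in total variation. The Jordan decomposition of $P_1-P_0$ then supplies probability laws $Q_0,Q_1$ with

$$(1-\eta)P_0+\eta Q_0=(1-\eta)P_1+\eta Q_1.$$

Divide time into blocks of length $k$ separated by gaps of length $\lceil\eta k\rceil$. Replace the responses in the gaps, and in any final incomplete block, by zero. Under $\theta^i$, replace each block independently with probability $\eta$ by a draw from $Q_i$. This mechanism is independent of the series, and it leaves at least $qn$ responses intact with probability tending to one.

For large $C_1$, absolute regularity shows that the blocks are within $o(1)$ of being independent, in total variation. Since $a_0^0$ is constant, the inputs are independent of the responses. The two laws of the data are therefore within $o(1)$ of each other, also after conditioning on $|\mathcal C|\ge qn$. Under one of them, any estimate errs by at least $c/(2\sqrt k)$ with probability at least $1/2-o(1)$. □

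*Proof of Theorem 3.5.* Consider hybrid models whose interaction term is $\lambda^{-\beta}c_{t-1}c_{t-2}$, where $c_t=\sigma_t\cos(\lambda Y_t)$ and $\sigma_t=\pm1$. Start them from the zero state at time $-n$ and run them to time $n+2$. Taking all $\sigma_t=1$ gives the plus model. Reversing $\sigma_t$ at all odd $t\in(-n,n]$ gives the transitions of the minus model at times $-n+3,\dots,n$.

The drift and minorization argument of Lemma 4.1 holds uniformly in $\lambda\ge1$. So on $\{1,\dots,n\}$ these two hybrids are within $o(1)$ of the stationary models.

Now reverse one sign $\sigma_t$. Let $\Psi(y_t,\tau)$ be the joint density of the whole path, with $c_t$ replaced by $\cos\tau$ and the other variables suppressed. For each $\tau$ it is a probability density. The densities before and after the reversal are $\Psi(y_t,\lambda y_t)$ and $\Psi(y_t,\lambda y_t+\pi)$.

The first argument of $\Psi$ enters two normal factors, with slopes of modulus $1$ and $a$. Hence $|\Psi(y\pm i,\tau)|\le3\Psi(y,\tau)$. Let $\Psi_j(y)$ be the Fourier coefficients in $\tau$. Shifting the contour gives

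$$\Big|\int\Psi_j(y)e^{ij\lambda y}dy\Big|\le3e^{-|j|\lambda}\int\Psi_0(y)\,dy.$$

The reversal affects only odd $j$. It therefore changes the joint law of all variables other than $Y_t$ by at most $Ce^{-\lambda}$ in total variation. Responses at odd times are not observed, so all reversals together change the law of the data by at most $Cne^{-\lambda}\to0$. □

## Appendix

*Harris's Theorem* (in the form of [17])

Let $P$ be a Markov kernel and let $V\ge0$ satisfy $PV\le\gamma V+b$ with $\gamma\in(0,1)$. Suppose that, for some $R>2b/(1-\gamma)$, some $\alpha>0$ and some probability measure $\nu$, we have $P(s,\cdot)\ge\alpha\nu$ whenever $V(s)\le R$. Then $P$ has a unique invariant probability measure, which integrates $V$. Moreover,

$$\int(1+V)\,d|\mu P^k|\le C\vartheta^k\int(1+V)\,d|\mu|$$

for every signed measure $\mu$ of total mass zero. The constants $C$ and $\vartheta<1$ depend only on $\gamma,b,\alpha,R$. We apply this to the $p$-step kernel with $V(s)=|s|$.
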